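# Entropy-Regularized Natural Policy Gradient in Random Games with Many Agents: A Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much entropy regularization independent natural policy gradient (NPG) needs in a typical game with many agents. Each of $n$ agents has a fixed number of actions, and all rewards are independent and uniform on $[0,1]$. Existing guarantees for general games require a regularization factor $\tau$ that grows with $n$. We prove that, with high probability, $\tau\ge Cn^{-1/3}$ gives linear convergence from every full-support initial policy, for all step-sizes up to $\min\{1,1/\tau\}$. The exponent $1/3$ is optimal. We show this by proving that the threshold for uniqueness of the quantal response equilibrium (QRE) has exact order $n^{-1/3}/\log n$. Below it, the game has at least $\exp(cn^{2/3})$ QREs. A random initial policy, by contrast, needs only exponentially small regularization.

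## I. INTRODUCTION

Entropy regularization is a standard way to stabilize independent learning in games. It also makes the agents less rational, so one would like to use as little of it as possible.

Sun, Liu, Kumar and Shahrampour [1] proved that independent NPG converges linearly in every game once $\tau>2\sum_i|\mathcal A_i|$. In their experiment with independently generated rewards, this condition asks for $\tau>24$, yet $\tau\approx0.1$ was enough. They suggested the randomness of the rewards as a possible cause. We study this kind of game as the number of agents grows: *in a typical game, how much regularization makes NPG converge from every initial policy?*

Pure equilibria suggest an answer near $1/n$. At a typical pure Nash equilibrium (NE), some agent prefers its action by only about $1/n$. This guess is wrong. When about $n^{2/3}$ agents each put a small probability on a second action, they can form equilibria that survive much stronger regularization.

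### A. Contributions

All statements hold with probability tending to one as $n\to\infty$.

1. In Section III-B we prove linear convergence from all full-support initial policies when $\tau\ge C_1n^{-1/3}$ and the step-size satisfies $\eta\le\min\{1,1/\tau\}$. The initial policy may depend on the rewards.
2. In Section III-C we show that the QRE is unique for $\tau\ge C_2n^{-1/3}/\log n$, and that there are $\exp(\Omega(n^{2/3}))$ QREs for $\tau\le c_0n^{-1/3}/\log n$. It follows that the condition on $\tau$ in the first result is optimal up to a factor $O(\log n)$.
3. Along the way, we show that a given joint initial policy $\pi^0$ needs only $\tau\ge n^3\|\pi^0\|_2$, which is usually exponentially small.

### B. Related Works

*a) Regularized learning in general games.* The analysis of [1] builds on results for a single agent [2] and for potential games [3]. Hussain, Belardinelli and Piliouras [4] prove convergence of the continuous-time dynamics when $\tau>\delta(n-1)$, where $\delta$ is the largest influence of one agent on another's reward. In our model $\delta=1-o(1)$. Wang [5] gives a sharp spectral condition for rewards that are affine in the opponents' policies, which ours are not.

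*b) Random games.* The closest work is that of Sanders, Farmer and Galla [6]. They study the same dynamics with Gaussian rewards by a non-rigorous generating-functional calculation, sending the number of actions $m$ to infinity first. For independent rewards they find a local stability boundary, which in our units has order $\sqrt n\,m^{-(n-1)/2}$. We show that for fixed $m$, uniqueness and a global linear rate require exponentially more regularization than this scale. Rigorous work on random many-agent games has mostly concerned unregularized objects, such as pure equilibria [7], best-response paths [8] and the expected number of mixed equilibria [9].

*c) Techniques.* We use Maurey's sampling argument in the form known from margin bounds for boosting [10]. We also use the net argument for random tensors [11], the Kac–Rice method [12], and the row-distance bound for the smallest singular value [13].

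## II. PROBLEM FORMULATION

Throughout, $m\ge2$ is fixed, $n$ is sufficiently large, and $L:=\log n$. The letters $c,C$ denote positive constants that depend only on $m$ and may change between occurrences. "W.h.p." means with probability $1-o(1)$.

### A. Random Multi-Agent Games

Each agent $i\in[n]$ has action set $[m]$. The rewards $r_i(a)$, for $i\in[n]$ and $a\in[m]^n$, are independent and uniform on $[0,1]$. We work with the centered rewards $u_i:=r_i-\frac12$. Distances between profiles are Hamming distances.

For any measure $\mu$ on profiles, the marginalized reward $\bar u_i(\mu)\in\mathbb R^m$ has coordinates
$$\bar u_i(b;\mu):=\sum_a\mu(a)\,u_i(b,a_{-i}).$$

A policy is a product distribution $\pi=\prod_i\pi_i$. Write $p_i:=1-\max_b\pi_i(b)$. Since $\|\pi\|_2=\prod_i\|\pi_i\|_2$ and $1/m\le\|\pi_i\|_2^2\le1-p_i$, we have
$$\|\pi\|_2\le\|\pi_{-i}\|_2\le\sqrt m\,\|\pi\|_2,\qquad \sum_ip_i\le2\log\frac1{\|\pi\|_2}.\tag{1}$$

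### B. Entropy Regularization in Games

Agent $i$ maximizes its expected reward plus $\tau>0$ times the Shannon entropy of $\pi_i$.

**Definition II.1** ([14]). A policy $\pi$ is a QRE if $\pi_i=\operatorname{softmax}(\bar u_i(\pi)/\tau)$ for all $i$.

The largest regularized gain from a unilateral deviation is [1]
$$\textit{QRE-gap}(\pi)=\tau\max_i\mathrm{KL}\big(\pi_i\,\|\,\operatorname{softmax}(\bar u_i(\pi)/\tau)\big).$$

**Definition II.2.** For $v\in\mathbb R^m$, the *margin* of action $b$ is $\operatorname{mar}_b(v):=v(b)-\max_{b'\ne b}v(b')$. We write $\operatorname{mar}(v):=\max_b\operatorname{mar}_b(v)$ for the difference between the two largest coordinates.

## III. MAIN RESULTS

We first rewrite the update in terms of scores. We then prove convergence, and finally locate the uniqueness threshold.

### A. Algorithm Update

Let $\alpha:=\eta\tau\in(0,1]$. Starting from a full-support policy, the NPG update of [1] is
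$$\pi_i^{k+1}(b)\propto\pi_i^k(b)^{1-\alpha}\exp\big(\eta\,\bar u_i(b;\pi^k)\big).$$
For a *score* $q\in(\mathbb R^m)^n$, set $\pi_i(q):=\operatorname{softmax}(q_i/\tau)$ and $T_i(q):=\bar u_i(\pi(q))$. If $\pi(q^0)=\pi^0$, then $\pi^k=\pi(q^k)$, where
$$q^{k+1}=(1-\alpha)q^k+\alpha T(q^k).\tag{2}$$

QREs correspond bijectively to fixed points of $T$, and $\|T(q)\|_\infty\le\frac12$. Since $\log\operatorname{softmax}$ is $2$-Lipschitz in $\|\cdot\|_\infty$ [2],
$$\textit{QRE-gap}(\pi(q))\le2\|q-T(q)\|_\infty.\tag{3}$$
The most likely action has probability at least $1/m$, so
$$\operatorname{mar}(q_i)\le x\tau\quad\Longrightarrow\quad p_i\ge e^{-x}/m.\tag{4}$$

### B. Convergence Analysis

We begin with two standard estimates, proved in Appendix A.

**Lemma III.1.** *Let $X=\sum_jw_jU_j$, where the $U_j$ are independent and uniform on $[-\frac12,\frac12]$, and let $s=\|w\|_2>0$. The density $f_w$ of $X$ is even, nonincreasing on $[0,\infty)$, and at most $\sqrt2/s$. If $V\in\mathbb R^m$ consists of independent copies of $X$, then for $\lambda>0$,*
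$$c\min\{1,\lambda/s\}\le\mathbb P(\operatorname{mar}(V)\le\lambda)\le C\lambda/s.$$

By symmetry, $\mathbb P(\operatorname{mar}_b(V)>\lambda)=\frac1m\mathbb P(\operatorname{mar}(V)>\lambda)$ for every $b$.

**Lemma III.2.** *W.h.p., for all $i,b$ and all vectors $v_j\in\mathbb R^m$,*
$$\Big|\sum_{a_{-i}}u_i(b,a_{-i})\prod_{j\ne i}v_j(a_j)\Big|\le n\prod_{j\ne i}\|v_j\|_2.$$

This bound controls NPG once the joint policy is sufficiently spread out.

**Proposition III.3.** *Assume the event of Lemma III.2. If $\tau\ge n^3m^{-n/2}$, then $T$ has exactly one fixed point with $\|q\|_\infty\le\tau/(2n)$. The corresponding QRE is isolated, and we call it the central QRE. If $\tau\ge n^3\|\pi^0\|_2$, then NPG converges to it for every $\alpha\in(0,1]$, and*
$$\textit{QRE-gap}(\pi^k)\le(2\|q^0\|_\infty+1)\,e^{-\alpha k/2}.$$

*Proof.* Suppose $\tau\ge n^3\|\pi^0\|_2$, and consider the compact convex set
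$$\Omega:=\{\beta q^0+w:\ 0\le\beta\le1,\ \|w\|_\infty\le\tau/(2n)\}.$$
For $\theta\in\mathbb R^m$, the function $\Lambda(\beta)=\log\sum_be^{\beta\theta(b)}$ is convex. Hence
$$\log\|\operatorname{softmax}(\beta\theta)\|_2^2=\Lambda(2\beta)-2\Lambda(\beta)$$
is nondecreasing in $\beta\ge0$. Adding $w$ multiplies each local probability by at most $e^{1/n}$. Thus $\|\pi(q)\|_2\le e\tau/n^3$ on $\Omega$.

The derivative of $\pi_j(q)$ in a direction $z$ has Euclidean norm at most $2\|z\|_\infty\|\pi_j\|_2/\tau$. Lemma III.2 and (1) therefore give, on $\Omega$,
$$\|T(q)\|_\infty\le\frac{e\sqrt m\,\tau}{n^2}<\frac{\tau}{2n},\qquad\|\nabla T(q)\|_{\infty\to\infty}\le\frac{2e\sqrt m}{n}\le\frac12.$$
So (2) maps $\Omega$ into itself and contracts by the factor $1-\alpha/2$. Its unique fixed point lies in the interior of the cube $\|q\|_\infty\le\tau/(2n)$. Taking $q^0=0$ proves the claims about the central QRE.

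The residual $q^k-T(q^k)=(q^k-q^{k+1})/\alpha$ contracts by the same factor, and (3) gives the rate. ∎

For example, let the $\pi_i^0$ be drawn independently and uniformly from the simplex. Then $\mathbb E\|\pi^0\|_2^2=(\frac2{m+1})^n$, so w.h.p. $\tau\ge n^4(\frac2{m+1})^{n/2}$ suffices.

It remains to show that no trajectory can stay concentrated. The next lemma says that, against any distribution supported near a short path, many agents fail to have a clear preference for their action at the endpoint. A *path* is a sequence of profiles in which each step changes at most one coordinate.

**Lemma III.4.** *There is a constant $A$ such that, with $\lambda=An^{-1/3}L$, the following holds w.h.p. For every path of at most $\sqrt n$ steps, with endpoint $a$, and every probability measure $\mu$ supported within distance $64mL$ of the path, at least $\sqrt n$ agents satisfy $\operatorname{mar}_{a_i}(\bar u_i(\mu))\le3\lambda$.*

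*Proof.* Suppose some path and some $\mu$ violate the claim. Draw $N=\lceil L/\lambda^2\rceil$ independent samples from $\mu$, and let $\nu$ be their empirical measure. By Hoeffding's inequality, each of the $nm$ differences $|\bar u_i(b;\nu)-\bar u_i(b;\mu)|$ exceeds $\lambda$ with probability at most $2n^{-2}$. So there exist such a $\nu$ and a set $I$ of $\lfloor\sqrt n\rfloor$ agents with
$$\operatorname{mar}_{a_i}(\bar u_i(\nu))>\lambda\quad\text{for all }i\notin I.\tag{5}$$

For fixed $(a,I,\nu)$, the conditions in (5) are independent across agents. Since $\|\nu_{-i}\|_2\le1$, Lemma III.1 bounds the probability of (5) by $((1-c\lambda)/m)^{n-|I|}$.

There are $m^n$ endpoints. For each, there are at most $e^{C\sqrt nL}$ choices of the path and of $I$. Each sample has at most $(\sqrt n+1)(nm)^{64mL}\le e^{CL^2}$ possible values. The total probability is therefore at most
$$\exp\big(C\sqrt nL+CL^3/\lambda^2-cn\lambda\big)=\exp\big(C\sqrt nL+(CA^{-2}-cA)\,n^{2/3}L\big).$$
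This tends to zero when $A$ is large. ∎

We can now prove global convergence.

**Theorem III.5.** *There is a constant $C_1$ such that w.h.p. the following holds simultaneously for all $\tau\ge C_1n^{-1/3}$, all $0<\eta\le\min\{1,1/\tau\}$, and all full-support $\pi^0$. NPG converges to the central QRE, and*
$$\textit{QRE-gap}(\pi^k)\le9n\Big(1+\tau\max_i\|\log\pi_i^0\|_\infty\Big)e^{-\eta\tau k/2}.$$

*Proof.* Assume the events of Lemmas III.2 and III.4. Take $C_1=12A$, so that $4\lambda\le\tau L/3$. Let $q_i^0=\tau\log\pi_i^0$ and $Q=\|q^0\|_\infty$, and set
$$k_0=\lceil\alpha^{-1}\log(1+nQ)\rceil,\qquad W=\lceil L/\alpha\rceil,\qquad k_1=k_0+W.$$
By (2), $\|q^k\|_\infty\le Qe^{-\alpha k}+\frac12$. For $k\ge k_0$ we thus have $\|q^k\|_\infty\le1$ and $\|q^{k+1}-q^k\|_\infty\le\frac32\eta\tau$.

We claim that $\|\pi^k\|_2\le n^{-4}$ for some $k\in[k_0,k_1]$. Suppose not. By (1) and (4), throughout this window,
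$$\sum_ip_i^k\le8L,\qquad\#\{i:\operatorname{mar}(q_i^k)\le x\tau\}\le8me^xL\quad(x\ge0).\tag{6}$$

*Step 1: the trajectory follows a short path.* Give agent $i$ a label $a_i^k$, which at time $k_0$ is a maximizer of $q_i^{k_0}$. At each later time, keep the label unless its score is more than $\tau$ below the maximum. In that case, switch it to a current maximizer.

Consider the deficit of a label, meaning the maximum score minus the label's score. It starts at zero and changes by at most $3\eta\tau\le3\tau$ per step. When it triggers a switch, it lies in $(\tau,4\tau]$. More than $1/(3\eta)$ steps have then passed since it was last zero. After each of these steps the deficit was in $(0,4\tau]$, so the agent's margin was at most $4\tau$.

Different switches use disjoint sets of agent–time pairs. By (6), the total number of switches is at most
$$3\eta W\cdot8me^4L\le CL(L/\tau+1)\le\sqrt n.$$
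All label profiles $a^k$ therefore lie on one path of at most $\sqrt n$ steps, ending at $a:=a^{k_1}$.

*Step 2: the policies stay near the path.* An agent with margin greater than $\tau$ is labeled by its most likely action. By (6), the distance from $a^k$ to a sample of $\pi^k$ has mean at most $8L+8meL\le32mL$. This distance is a sum of independent indicators, so it exceeds $64mL$ with probability at most
$$\exp\big((e-1)32mL-64mL\big)\le1/n.$$

*Step 3: contradiction.* Unrolling (2) gives
$$q_i^{k_1}=(1-\alpha)^Wq_i^{k_0}+\bar u_i(\tilde\mu),\qquad\tilde\mu:=\sum_{k=k_0}^{k_1-1}\alpha(1-\alpha)^{k_1-1-k}\pi^k.$$
The measure $\tilde\mu$ has mass in $[1-1/n,1]$, of which at most $1/n$ lies farther than $64mL$ from the path. Place the missing mass and the distant mass at $a$. The resulting probability measure $\mu$ satisfies $\|q_i^{k_1}-\bar u_i(\mu)\|_\infty\le3/n$ for all $i$.

By Lemma III.4, at least $\sqrt n$ agents have $\operatorname{mar}_{a_i}(q_i^{k_1})\le4\lambda\le\tau L/3$. For each of them, either $a_i$ is a maximizer or $\operatorname{mar}(q_i^{k_1})\le\tau$. In both cases $\operatorname{mar}(q_i^{k_1})\le\tau L/3$. But (6) allows only $8mn^{1/3}L<\sqrt n$ such agents. This proves the claim.

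*Step 4: the rate.* Let $k_2\in[k_0,k_1]$ satisfy $\|\pi^{k_2}\|_2\le n^{-4}$. Since $\tau\ge1/n$, Proposition III.3 applies from time $k_2$. It gives convergence and bounds the gap by $3e^{-\alpha(k-k_2)/2}$ for $k\ge k_2$. For $k<k_2$, (3) bounds the gap by $2Qe^{-\alpha k}+2$. Both bounds imply the stated one, because $e^{\alpha k_1/2}\le en\sqrt{1+Q}$. ∎

The exponent comes from the balance in Lemma III.4. Requiring a margin $\lambda$ of almost every agent costs a factor $e^{-cn\lambda}$ in probability. Up to logarithms in the exponent, mixing offers $e^{1/\lambda^2}$ attempts to meet this requirement. These balance at $\lambda\approx n^{-1/3}$.

### C. The Uniqueness Threshold

The next two lemmas show that actual equilibria attain this balance, and they determine the logarithmic factor. They are proved in Appendices B and C.

**Lemma III.6.** *There is a constant $C_2$ such that, if $\tau\ge C_2n^{-1/3}/L$, the expected number of QREs with $\|\pi\|_2>n^{-4}$ is $o(1)$.*

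**Lemma III.7.** *There are constants $c_0,c_1>0$ such that, if $0<\tau\le c_0n^{-1/3}/L$, then for each profile $a$ there is an event $E_a$ with the following properties.*

1. *$E_a$ depends only on rewards at profiles within distance $11L$ of $a$.*
2. *On $E_a$, some QRE has $a$ as its unique most likely profile.*
3. *$\mathbb P(E_a)\ge m^{-n}\exp(2c_1n^{2/3})$.*

**Theorem III.8.** *Let $\tau=\tau(n)>0$ be deterministic.*

1. *If $\tau\ge C_2n^{-1/3}/\log n$, then w.h.p. the QRE is unique.*
2. *If $\tau\le c_0n^{-1/3}/\log n$, then w.h.p. there are at least $\exp(c_1n^{2/3})$ QREs.*

*Proof.* In the first case, Lemma III.6 shows that w.h.p. every QRE has $\|\pi\|_2\le n^{-4}$. NPG started at a QRE stays there, so by Proposition III.3 every QRE is the central one.

In the second case, there are at least $N:=\sum_a\mathbf 1_{E_a}$ QREs. Each $E_a$ is independent of $E_{a'}$ for all but at most $(nm)^{22L}$ profiles $a'$. Hence $\operatorname{Var}N\le e^{CL^2}\,\mathbb EN$, while $\mathbb EN\ge\exp(2c_1n^{2/3})$. Chebyshev's inequality gives $N\ge\frac12\mathbb EN$ w.h.p. ∎

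Multiplicity also rules out any guarantee of the form given in [1] or in Theorem III.5.

**Corollary III.9.** *Let $n^3m^{-n/2}\le\tau\le c_0n^{-1/3}/\log n$. W.h.p. there is no choice of $\eta\in(0,1/\tau]$, $\rho\in(0,1)$ and a locally bounded function $K$ on full-support policies such that*
$$\textit{QRE-gap}(\pi^k)\le K(\pi^0)\rho^k\quad\text{for all }\pi^0\text{ and }k.$$

*Proof.* Suppose such a bound holds. By Pinsker's inequality, the distance between $\pi_i^k$ and $\operatorname{softmax}(\bar u_i(\pi^k)/\tau)$ decays geometrically, locally uniformly in $\pi^0$. The latter vector has entries at least $e^{-1/\tau}/m$, and $\pi_i^{k+1}$ is a normalized weighted geometric mean of the two. So $\|\pi_i^{k+1}-\pi_i^k\|_1$ decays in the same way.

The map $\pi^0\mapsto\lim_k\pi^k$ is therefore continuous. Its domain is connected and its image is the set of all QREs, so that set is connected. This is impossible, since the central QRE is isolated and other QREs exist. ∎

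## IV. CONCLUSIONS AND FUTURE WORKS

In a random game, the regularization needed for global linear convergence of NPG decreases with the number of agents, as $n^{-1/3+o(1)}$. The uniqueness threshold has exact order $n^{-1/3}/\log n$. Above it, only the nearly uniform central QRE remains.

Several questions are left open. A factor $\log n$ separates Theorem III.5 from Corollary III.9. Theorem III.5 does not cover $1<\eta\le1/\tau$, where scores can jump across the region of small margins. We have not determined whether any of the additional QREs are stable, or whether non-convergent trajectories appear at the same threshold. Finally, our results are asymptotic in $n$ and do not predict the numerical value observed for three agents in [1].

## APPENDIX

### A. Proofs of Lemmas III.1 and III.2

*Proof of Lemma III.1.* A convolution of even log-concave densities is even and log-concave. Ball [15] proved that every hyperplane section of a unit cube has volume at most $\sqrt2$, which is the bound $f_w\le\sqrt2/s$. A union bound over pairs of coordinates gives the upper estimate.

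For the lower estimate, Chebyshev's inequality and symmetry give $\mathbb P(0\le X\le s)\ge1/3$. Split $[0,s]$ into $N=\lceil s/\lambda\rceil$ equal intervals. By Cauchy–Schwarz, $V(1)$ and $V(2)$ fall in the same interval with probability at least $1/(9N)$. Independently, all other coordinates are negative with probability $2^{2-m}$. On both events, $\operatorname{mar}(V)\le\lambda$. ∎

*Proof of Lemma III.2.* Take a $\frac1{2n}$-net of the unit sphere in $\mathbb R^m$ with at most $(5n)^m$ points. Replacing the $v_j$ by net points one at a time shows that the supremum over unit vectors is at most twice the maximum over net points. For fixed unit vectors, Hoeffding's inequality bounds the probability of exceeding $n/2$ by $2e^{-n^2/2}$. The total failure probability is at most $2nm(5n)^{mn}e^{-n^2/2}=o(1)$. ∎

### B. Proof of Lemma III.6

In this section $A\ge1$ is a large constant, $\lambda=An^{-1/3}$, $C_2=3A$ and $\epsilon=n^{-1/2}$. The constants $c,C$ do not depend on $A$. We bound the expected number $\mathbb EN$ of fixed points of $T$ in
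$$\mathcal Q:=\{q\in[-\tfrac12,\tfrac12]^{nm}:\|\pi(q)\|_2>n^{-4}\}.$$
For $q\in\mathcal Q$, let $I=\{i:p_i>\epsilon\}$. By (1), $|I|\le8L\sqrt n$. By (4), every $i\notin I$ has $\operatorname{mar}(q_i)>\tau L/3\ge\lambda$.

*Step 1: a determinant bound.* Let $a_j$ maximize $q_j$, and put $y_{jb}=e^{(q_j(b)-q_j(a_j))/\tau}$ for $b\ne a_j$. Then $\sum_{j,b}y_{jb}\le m\sum_jp_j$.

The map $T$ is unchanged when a constant is added to a block $q_j$. So $\det(\mathrm{Id}-\nabla T)$ can be computed in the quotient coordinates $q_j(b)-q_j(a_j)$, $b\ne a_j$. In these coordinates, every entry in column $(j,b)$ of $\nabla T$ has absolute value at most $\|\partial\pi_j/\partial q_j(b)\|_1\le2y_{jb}/\tau$. Expanding in principal minors and applying Hadamard's inequality gives
$$|\det(\mathrm{Id}-\nabla T(q))|\le\Gamma(q):=\sum_P\ \prod_{(j,b)\in P}\frac{2\sqrt{|P|}\,y_{jb}}{\tau}.$$
Here $P$ ranges over sets of pairs $(j,b)$ with $b\ne a_j$. This bound holds for all centered rewards in $[-\frac12,\frac12]$.

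*Step 2: an integral bound.* Let $\mathbf 1$ be the all-ones profile, and condition on all rewards except $U=(u_i(b,\mathbf 1_{-i}))_{i,b}$. We can write
$$q_i(b)-T_i(q)(b)=\pi_{-i}(\mathbf 1_{-i})\,\big(\Phi_{ib}(q)-U_{ib}\big),$$
where $\Phi$ is smooth and does not depend on $U$. Fixed points are the solutions of $\Phi(q)=U$. By the area formula, their conditional expected number is
$$\int_{\mathcal Q}|\det\nabla\Phi(q)|\,\mathbf 1\{\|\Phi(q)\|_\infty\le\tfrac12\}\,dq.$$
Apply Step 1 to the game with $U=\Phi(q)$. It bounds the integrand by
$$\Gamma(q)\prod_{i,b}\frac{\mathbf 1\{|\Phi_{ib}(q)|\le\frac12\}}{\pi_{-i}(\mathbf 1_{-i})}.$$
The factors are independent. By the convolution formula, factor $(i,b)$ has mean $f_{\pi_{-i}}(q_i(b))$, in the notation of Lemma III.1. Therefore, with $\pi=\pi(q)$,
$$\mathbb EN\le\int_{\mathcal Q}\Gamma(q)\prod_{i,b}f_{\pi_{-i}}(q_i(b))\,dq.\tag{7}$$

*Step 3: the region $\|\pi\|_2\le n^{-2/5}$.* Each $i\notin I$ has a coordinate with $|q_i(b)|>\lambda/2$. By monotonicity of the density, Hoeffding's inequality and (1), the density at that coordinate is at most
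$$\frac4\lambda\exp\Big(-\frac{\lambda^2}{8\|\pi_{-i}\|_2^2}\Big)\le n\exp(-cn^{2/15}).$$
All other densities are at most $2n^4$, and $\Gamma\le e^{CnL}$. This region contributes at most $\exp(CnL-cn^{17/15})=o(1)$.

*Step 4: a common upper bound for the densities.* Cover the rest of $\mathcal Q$ by $O(L)$ regions $s<\|\pi\|_2\le2s$, with dyadic $s\in[\frac12n^{-2/5},\frac12]$. Fix one, and put $\theta=\min\{1,\lambda/s\}$ and $M=2m\log(1/s)$. By (1), $\sum y_{jb}\le M$.

For $i\notin I$, a variable with density $f_\pi$ can be written as $(1-p_i)X+\xi$. Here $X$ has density $f_{\pi_{-i}}$, and $\xi$ is independent of $X$ with $|\xi|\le p_i/2$. Thus for $0\le x\le\frac12$,
$$f_\pi(x)\ge f_{\pi_{-i}}\Big(\frac{x+p_i/2}{1-p_i}\Big)\ge f_{\pi_{-i}}(x+2\epsilon).$$

Define a step function $g$ on $[-\frac12,\frac12]$ as follows. On $t\epsilon\le|x|<(t+1)\epsilon$, it equals $2/s$ if $t\in\{0,1\}$. For integers $t\ge2$, it equals $f_\pi((t-2)\epsilon)$ rounded up to a multiple of $\epsilon$. At most $n^{\sqrt n}$ functions $g$ arise as $q$ varies over the region.

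The function $g$ dominates $f_\pi$ and every $f_{\pi_{-i}}$ with $i\notin I$. It also satisfies $g\le2/s$ and, by monotonicity of $f_\pi$, $\int g\le1+C\epsilon/s\le2$. Since $\epsilon/s=o(\theta)$, Lemma III.1 gives
$$\int_{\operatorname{mar}>\lambda}g^{\otimes m}\le\Big(\int g\Big)^m-\int_{\operatorname{mar}\le\lambda}f_\pi^{\otimes m}\le1-c\theta.\tag{8}$$

*Step 5: integration.* Split the region according to $(I,g)$, which gives at most $e^{C\sqrt nL^2}$ parts. In each part, consider the term of $\Gamma$ indexed by a set $P$ of size $\ell$, and fix the maximizers $a_j$ of the agents appearing in $P$. There are at most $(Cn/\ell)^\ell$ such choices.

First integrate over the coordinates in $P$. Bound their densities by $2/s$ and substitute $dy_{jb}=y_{jb}\,dq_j(b)/\tau$. The simplex $\{y\ge0:\sum_Py_{jb}\le M\}$ has volume $M^\ell/\ell!$, so this integration contributes at most $(4\sqrt\ell M/s)^\ell/\ell!$.

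The remaining coordinates contribute at most $n^m$ for each agent in $I$, and at most $2^m$ for each other agent appearing in $P$. Every other agent contributes at most $1-c\theta$, by (8). The region's contribution to (7) is therefore at most
$$e^{C\sqrt nL^2-cn\theta}\Big(1+\sum_{\ell=1}^{nm}\Big(\frac{CnM}{s\,\ell^{3/2}}\Big)^{\ell}\Big)\le\exp\Big(C\sqrt nL^2+C\Big(\frac{nM}{s}\Big)^{2/3}-cn\theta\Big),$$
where we used $(x/\ell^{3/2})^\ell\le e^{x^{2/3}}$.

If $s<\lambda$, then $\theta=1$ and $(nM/s)^{2/3}\le Cn^{14/15}L=o(n)$. If $s\ge\lambda$, then $n\theta=An^{2/3}/s$ and $(M/s)^{2/3}\le C/s$. For large $A$, the exponent is at most $-n^{2/3}$ in both cases. Summing over $s$ proves the lemma. ∎

### C. Proof of Lemma III.7

Relabel the actions so that $a=(1,\dots,1)$. For a large constant $A\ge1$, put
$$h=\lfloor(n/A)^{2/3}\rfloor,\qquad\kappa=n/h^{3/2}\ge A,\qquad\lambda=h/n,\qquad\delta=n^{-14}.$$
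Choose $c_0$ so that $\tau\le\lambda/(40L)$. The constants $c,C$ again do not depend on $A$.

We look for a QRE in which a set $S$ of $h$ agents plays action 2, against action 1, with odds
$$y\in B_S:=\Big(\frac1{100h},\frac2{100h}\Big)^S.$$
Let $a^J$ be the profile in which the agents of $J$ play 2 and all others play 1. Write $y^J=\prod_{j\in J}y_j$. For every agent $i$, define
$$\xi_i(b;y)=\sum_{\substack{J\subseteq S\setminus\{i\}\\1\le|J|\le10L}}y^Ju_i(b,a^J_{-i}),\qquad v_i(b;y)=u_i(b,a_{-i})+\xi_i(b;y),$$
and $Z_i(y)=\prod_{j\in S\setminus\{i\}}(1+y_j)$. On $B_S$ we have $|\xi_i|\le0.011$ and $1\le Z_i\le1.03$. If $S$ mixes with odds $y$ and everyone else plays 1, the marginalized reward is $v_i/Z_i+O(n^{-20})$.

For $i\in S$, the corresponding equilibrium equation is $F_i(y)=0$, where $F_i=D_i+H_i$ and
$$D_i=u_i(1,a_{-i})-u_i(2,a_{-i}),\qquad H_i(y)=\xi_i(1;y)-\xi_i(2;y)+\tau Z_i(y)\log y_i.$$

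Let $G_S$ be the event that the following three conditions hold.

- (i) For $i\in S$, we have $u_i(1,a_{-i})\ge0$, and $u_i(b,a_{-i})\le-\frac14$ for all $b\ge3$.
- (ii) $\sum_{i\in S}D_i^2\le4$.
- (iii) Some $y\in B_S$ has $\|F(y)\|_\infty<\delta$ and $\|\nabla F(y)^{-1}\|_{2\to2}<n^4$.

The set of points in (iii) is open. Let $y^S$ be its first rational point in a fixed enumeration. Both $G_S$ and $y^S$ depend only on the rewards of agents in $S$. Define
$$E^S:=G_S\cap\{\operatorname{mar}_1(v_i(\cdot\,;y^S))>\lambda\text{ for all }i\notin S\},\qquad E_a:=\bigcup_{|S|=h}E^S.$$
Property 1 holds by construction. Step 1 proves property 2, and Steps 2–4 prove property 3.

*Step 1: $E^S$ yields an exact QRE.* Parameterize policies by the odds $\pi_i(b)/\pi_i(1)$, $b\ne1$. Let $y$ denote the odds with $i\in S$ and $b=2$, and call all the other odds *minor*. Consider the compact convex set where $\|y-y^S\|_2\le n^{-8}$ and every minor odds lies in $[0,n^{-20}]$. On this set,
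$$Z_i(y)\,\bar u_i(b;\pi)=v_i(b;y)+O(n^{-19})=v_i(b;y^S)+O(n^{-7}).$$
For each minor pair $(i,b)$, condition (i) or the margin condition gives $\bar u_i(1;\pi)-\bar u_i(b;\pi)\ge\lambda/2$.

We define a continuous map on this set. It replaces each minor odds by
$$\exp\big((\bar u_i(b;\pi)-\bar u_i(1;\pi))/\tau\big)\le e^{-\lambda/(2\tau)}\le n^{-20}.$$
It replaces $y$ by $y-\nabla F(y^S)^{-1}\tilde F$, where
$$\tilde F_i:=Z_i(y)\big(\bar u_i(1;\pi)-\bar u_i(2;\pi)+\tau\log y_i\big)=F_i(y)+O(n^{-19}).$$

The second partial derivatives of $F_i$ are at most $n^2$ in absolute value on the set. So the first-order Taylor remainder of $F$ at $y^S$ has Euclidean norm at most $n^2h^{3/2}n^{-16}\le n^{-13}$. The vectors $F(y^S)$ and $\tilde F-F(y)$ also have norm at most $n^{-13}$. The new $y$ is therefore within $3n^{4-13}\le n^{-8}$ of $y^S$.

Brouwer's theorem gives a fixed point, which satisfies all the QRE equations. All its odds are less than one, so $a$ is its unique most likely profile.

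*Step 2: the Jacobian is usually well conditioned.* Fix $y\in B_S$ and let $R=\nabla F(y)=\nabla H(y)$. Its off-diagonal entries are $O(1)$ and its diagonal entries are $O(\tau h)$, so every row has norm at most $n$. Condition on all rewards except the $u_i(1,a^{\{j\}}_{-i})$ with $i\ne j$ in $S$. The off-diagonal entries are then independent and uniform on intervals of length one.

Fix $i\ne j$ in $S$. Let $w$ be a unit vector orthogonal to all rows other than row $i$, chosen as a function of those rows. With probability at least $1-2/n$ we have $|R_{ji}|\ge1/n$. Orthogonality to row $j$ then gives $|w_i|\le n^2\|w_{-i}\|_2$, and hence $\|w_{-i}\|_2\ge1/(2n^2)$.

In that case Lemma III.1 bounds the conditional probability of $|\langle R_i,w\rangle|\le n^{-3}$ by $6/n$. So with probability at least $1-8h/n=1-o(1)$, every row is at distance more than $n^{-3}$ from the span of the others. The columns of $R^{-1}$ have the reciprocals of these distances as their norms. Thus $\|R^{-1}\|_{2\to2}\le\sqrt h\,n^3<n^4$.

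*Step 3: $\mathbb P(G_S)\ge(c/\sqrt h)^h$.* Let $Y$ be the indicator of (i) times the volume of
$$\{y\in B_S:\ \|F(y)\|_\infty<\delta,\ \|H(y)\|_2\le1,\ \|\nabla H(y)^{-1}\|_{2\to2}<n^4\}.$$
If $Y>0$, then $G_S$ holds, because $\|D\|_2\le1+\delta\sqrt h\le2$.

For fixed $y$ we have $|H_i(y)|\le0.03$. Since $h\lambda^2\le1$,
$$\mathbb E\|H(y)\|_2^2\le h\big(e^{\|y\|_2^2}-1\big)+h(2\tau L)^2\le\tfrac14.$$
By Markov's inequality and Step 2, the two conditions on $H$ hold with probability at least $\frac12$.

The rewards $u_i(\cdot,a_{-i})$ are independent of $H$. Given $H$, agent $i$ satisfies (i), $u_i(1,a_{-i})\le\frac14$ and $|F_i(y)|<\delta$ with probability $2\delta\cdot4^{1-m}$. Therefore
$$\mathbb EY\ge(c\delta)^h\operatorname{vol}(B_S).$$

For the second moment, take distinct $y,y'\in B_S$ and put $z=y-y'$. The density of $D_i$ is at most one. The difference $H_i(y)-H_i(y')$ is a constant plus a weighted sum of independent rewards, with weight norm at least $\|z_{-i}\|_2$. By Lemma III.1,
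$$\mathbb P\big(|F_i(y)|<\delta,\ |F_i(y')|<\delta\big)\le2\delta\min\{1,C\delta/\|z_{-i}\|_2\}.$$
These events are independent across $i\in S$. All but at most one $i$ satisfy $\|z_{-i}\|_2\ge\|z\|_2/\sqrt2$. Hence
$$\mathbb EY^2\le C^h\delta^{2h-1}\operatorname{vol}(B_S)\int_{\|z\|_2\le1}\|z\|_2^{1-h}\,dz\le C^h\delta^{2h-1}\operatorname{vol}(B_S)\,h^{-h/2},$$
since the integral equals the area of the unit sphere in $\mathbb R^h$. Using $\operatorname{vol}(B_S)=(100h)^{-h}$ and $\delta\ge e^{-h}$, we obtain
$$\mathbb P(G_S)\ge(\mathbb EY)^2/\mathbb EY^2\ge(c/\sqrt h)^h.$$

*Step 4: summing over $S$.* Condition on the rewards of the agents in $S$. By Lemma III.1, the other agents meet their margin conditions independently, each with probability at least $(1-C\lambda)/m$. Since $n\lambda=h$,
$$\sum_S\mathbb P(E^S)\ge\Big(\frac nh\Big)^h\Big(\frac c{\sqrt h}\Big)^hm^{-n}e^{-Ch}\ge m^{-n}(c\kappa)^h.\tag{9}$$

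Now take $S,S'$ with $|S'\setminus S|=d$. On $G_S\cap G_{S'}$, condition (ii) places $(D_i)_{i\in S\cup S'}$ in a ball of radius $\sqrt8$ in $\mathbb R^{h+d}$. This vector has density at most one, so
$$\mathbb P(G_S\cap G_{S'})\le(C/\sqrt h)^{h+d}.$$

Condition on the rewards of the agents in $S\cup S'$, and fix an agent $i$ outside this set. Write its two reward vectors, at $y^S$ and $y^{S'}$, as $U+\xi$ and $U+\xi'$, where $U=u_i(\cdot,a_{-i})$. They have different maximizers whenever all of the following hold:

- $U(1)\in[0,\frac14]$;
- $U(b)\le-\frac14$ for all $b\ge3$;
- $U(2)-U(1)$ lies strictly between $\xi(1)-\xi(2)$ and $\xi'(1)-\xi'(2)$.

This has probability $4^{1-m}\,\mathbb E|\Delta|$, where $\Delta=\xi(1)-\xi(2)-\xi'(1)+\xi'(2)$. The singletons $J\subseteq S'\setminus S$ show that $\Delta$ has weight norm at least $\sqrt d/(100h)$. The density bound of Lemma III.1 then gives $\mathbb E|\Delta|\ge c\sqrt d/h$.

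By symmetry among agent $i$'s actions, action 1 maximizes both vectors with probability at most $(1-c\sqrt d/h)/m$. There are at least $n-2h$ such agents, they are conditionally independent, and $n\sqrt d/h=\kappa\sqrt{hd}\ge\kappa d$. Thus
$$\mathbb P(E^S\cap E^{S'})\le m^{2h-n}(C/\sqrt h)^{h+d}e^{-c\kappa d}.$$
At most $\binom n{h+d}3^{h+d}\le(Cn/h)^{h+d}$ ordered pairs have a given $d$. For large $A$ it follows that
$$\sum_{S,S'}\mathbb P(E^S\cap E^{S'})\le m^{-n}\sum_{d=0}^h(C\kappa)^{h+d}e^{-c\kappa d}\le2m^{-n}(C\kappa)^h.\tag{10}$$

Cauchy–Schwarz, (9) and (10) give $\mathbb P(E_a)\ge m^{-n}(c\kappa)^h$. For large $A$ this is at least $m^{-n}e^{2h}$, which proves property 3 with $c_1=\frac12A^{-2/3}$. ∎
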